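# A HEIGHT THRESHOLD FOR THE MEMORY OF (min,+) PROGRAMS FOR OPTIMAL SEARCH TREES

Claude

*Autonomous unpublished manuscript*

*Optimal binary search trees, restricted height, space complexity, lower bounds*

Wessner [16] and Itai [7] construct an optimal binary search tree with \(n\) keys and height at most \(L\) in time \(O(Ln^2)\). Their algorithms, like Knuth's [10] for unrestricted height, keep a table of at least quadratic size. In this paper we ask whether a polynomial-time method can do without the table. When only the external nodes have weight, linear space is enough if the height is free [6] or if the order is free [12]. For the general problem, Becker [2] gives a dynamic program with \(O(n2^L)\) steps, and De Stefani and Gupta [3] bound the memory traffic of the standard recurrence. We know of no earlier superlinear lower bound on the space for this problem that is not tied to a particular recurrence.

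We answer the question for (min,+) programs, a model of dynamic programming of the kind studied by Jerrum and Snir [8]. Such a program is a fixed sequence of instructions. Each instruction writes into a register either an affine function of the weights, with arbitrary real coefficients, or the minimum or the sum of two registers written earlier. For programs of polynomial length that compute the optimal cost, the answer depends on the height.

* If \(L=O(\log n)\), then \(O(n\log n)\) registers suffice (Theorem 1).
* If \(L/\log n\to\infty\), and in particular if the height is unrestricted, then \(n^{2-o(1)}\) registers are necessary (Theorem 3). Since \(O(n^2)\) always suffice, the exponent is exact.

The lower bound is the main result, and it uses no unproved hypothesis. It rests on a simulation (Theorem 2), by which a search tree with little more than \(N\) keys can carry out a computation on \(N^2\) states.

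Algorithms that branch on comparisons, such as the accelerated ones of Knuth and Wessner, are not (min,+) programs. For arbitrary algorithms the simulation gives two hardness results (Theorem 4). First, the problem is hard for the class LOGCFL, and hence for nondeterministic logarithmic space, already with height \(O(\log^2 n)\) and weights of \(O(\log^2 n)\) bits. Second, polynomial time and space \(n^{2-\varepsilon}\beta^{O(1)}\), for unrestricted height and \(\beta\)-bit weights, would give a polynomial saving of space in intersecting two finite automata.

We use the notation of [16]. The weights \(p_1,\dots,p_n\) of the internal nodes and \(q_0,\dots,q_n\) of the external nodes are nonnegative and are listed in symmetric order. With the root at level zero, an internal node costs its weight times one more than its level, and an external node costs its weight times its level. The height is the largest level of an external node. We assume \(2^L>n\), and regard \(L\ge n\) as no restriction. Logarithms are binary, and \([N]=\{0,\dots,N-1\}\).

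Let \(w(i,j)\) be the sum of \(p_{i+1},\dots,p_j,q_i,\dots,q_j\), and let \(c(i,j,v)\) be the least cost of a tree of height at most \(v\) on these weights. Then \(c(i,i,v)=0\). For \(i<j\) we have \(c(i,j,0)=\infty\) and

\[
c(i,j,v)=w(i,j)+\min_{i<k\le j}\bigl(c(i,k-1,v-1)+c(k,j,v-1)\bigr). \tag{1}
\]

A program may depend on \(n\) and \(L\) in any way, and its last instruction must give \(c(0,n,L)\) for all nonnegative weights. Evaluating (1) for one \(v\) after another takes \(O(Ln^3)\) instructions and \(O(n^2)\) registers. A simple change in the order of evaluation gives Becker's time bound in little space.

**Theorem 1.** *There is a (min,+) program for \(c(0,n,L)\) with \(O(n2^L)\) instructions and \(O(nL)\) registers.*

**Proof.** For a vector \(a\) let \((M_va)(j)=\min_{i\le j}(a(i)+c(i,j,v))\), so that \(M_0a=a\). Write \(w(i,j)=s(j)-s'(i)\), where \(s(j)=w(0,j)\) and \(s'(i)=w(0,i)-q_i\). Put \(b(0)=\infty\), and \(b(k)=(M_{v-1}(a-s'))(k-1)\) for \(k\ge1\). By (1),

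\[
M_va=\min(a,\ s+M_{v-1}b).
\]

Thus applying \(M_v\) takes two successive applications of \(M_{v-1}\), together with \(O(n)\) instructions and registers. Apply \(M_L\) to \((0,\infty,\dots,\infty)\). The positions of the infinite entries do not depend on the weights, so these entries can be omitted. ∎

An ordinary computer finds the tree itself within the same bounds. It computes \(c(0,\cdot,L-1)\) and, symmetrically, \(c(\cdot,n,L-1)\), chooses the root, and continues in the two subtrees.

If the weights are integers with sum \(W\ge1\), then \(L\) may first be lowered to \(O(\log W+\log n)\). To see this, take a subtree \(S\) three levels below a node \(x\) of an unrestricted optimal tree, and rearrange the three nodes above \(S\) into a complete tree. Then \(S\) rises one level and nothing sinks more than one, so \(S\) has at most half the weight of the subtree at \(x\). Subtrees at level \(3\lfloor\log W\rfloor+3\) therefore have weight zero and can be balanced. Hence polynomial time and \(O(n\log n)\) words suffice for every \(L\) when the weights are polynomially bounded integers.

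We now prepare the simulation. Repeated bisection identifies trees having \(n+1\) external nodes with partitions of \([0,1]\) into \(n+1\) dyadic intervals. An external node at level \(d\) is an interval of length \(2^{-d}\). An internal node is a division point \(x\), and its level plus one is \(\operatorname{den}(x)\), the least \(d\ge0\) for which \(2^dx\) is an integer.

A *chain* is a sequence of *tiles*. A *rigid* tile has one permitted length \(u\), and a *flexible* tile has two, \(u/2\) and \(u\). Here \(u\) is a power of \(1/2\) that depends on the tile. A flexible tile has a real *price*. Every tile has a nonnegative *key weight*, which is zero unless we say otherwise.

A *placement from \(y\) to \(z\)* lays the tiles end to end over \([y,z]\), each with a permitted length and starting at a multiple of that length. Each flexible tile that takes its larger length contributes its price to the cost of the placement. Each tile with key weight \(p\) and right end \(x\) contributes \(p\operatorname{den}(x)\).

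**Lemma 1.** *Suppose a chain of \(n+1\) tiles has a placement from 0 to 1, and all its permitted lengths are at least \(2^{-H}\). Then there are nonnegative weights and a number \(\kappa\) such that, for all \(L\ge H\), the least cost of such a placement is \(c(0,n,L)-\kappa\).*

**Proof.** Number the tiles from 0 to \(n\). Let tile \(e\) have smallest permitted length \(2^{-d_e}\) and price \(\delta_e\), with \(\delta_e=0\) if it is rigid. Put \(\gamma_e=2^{-d_e}\) for a flexible tile and \(\gamma_e=\frac34 2^{-d_e}\) for a rigid one. Let \(A\ge1\) bound the sum of the absolute values of all prices and key weights. Let \(p_k\) be the key weight of tile \(k-1\), and let

\[
q_e=M\gamma_e-\delta_e,\qquad M=2^{H+4}nA.
\]

These weights are nonnegative.

The function \(h_e(d)=\gamma_ed+2^{-d}\) has increments \(\gamma_e-2^{-d-1}\). It is therefore least exactly when \(2^{-d}\) is a permitted length, and is larger by at least \(2^{-H-2}\) at every other integer. The external levels \(l_e\) of a tree satisfy \(\sum2^{-l_e}=1\). So a tree with division points \(x_k\) costs

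\[
M\Bigl(\sum_e h_e(l_e)-1\Bigr)-\sum_e\delta_el_e+\sum_kp_k\operatorname{den}(x_k).
\]

The last two sums together have absolute value at most \(nA\), while a forbidden length adds at least \(4nA\) to the first term. Hence every unrestricted optimal tree is a placement, and has height at most \(H\). On placements the cost of the tree exceeds that of the placement by

\[
\kappa=M\Bigl(\sum_e h_e(d_e)-1\Bigr)-\sum_e\delta_ed_e. \qquad ∎
\]

**Lemma 2.** *Let \(u\) be a power of \(1/2\).*

*(a) Let \(\varphi\) be convex on \(\{-R,\dots,R\}\). There is a chain of \(4R\) flexible tiles, called a spring, whose length is always between \(2Ru\) and \(4Ru\). For \(y\) a multiple of \(u\) and \(e\) an integer with \(|e|\le R\), its least cost from \(y\) to \(y+(3R+e)u\) is \(\varphi(e)-\varphi(-R)\).*

*(b) Let \(P=2^h\), let \(y\ge0\) be a multiple of \(Pu\) with \(y+2Pu\le1\), and let \(f:[P]\to[-F,F]\). There is a chain of \(P\) rigid tiles of length \(u\), called a rod, which costs \(f(i)\) plus a constant when it starts at \(y+iu\). Its key weights lie in \([0,8F]\). For fixed \(F\), the key weights and the constant are affine in \(f\).*

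**Proof.** (a) Take \(2R\) pairs of tiles with permitted lengths \(u/2\) and \(u\). Give both tiles of the \(k\)th pair the price \((\varphi(k-R)-\varphi(k-R-1))/2\). The stated length requires exactly \(2(R+e)\) large tiles. Since the prices are nondecreasing, the first \(R+e\) pairs are a cheapest choice, and this choice is correctly aligned.

(b) Give the \(k\)th tile, \(1\le k\le P\), the key weight \(z((-k)\bmod P)\), with \(z\) to be determined. Its right end is \(y+(i+k)u\), where \(0<i+k<2P\). The value of \(\operatorname{den}\) there is \(\operatorname{den}(u)\) minus the number of \(a\in\{1,\dots,h\}\) with \(2^a\mid i+k\), except that a further fixed integer \(e\ge0\) is subtracted when \(i+k=P\).

Let \(E_a\) be the operator that averages a function on \([P]\) over each residue class modulo \(2^a\). The cost of the rod is then

\[
\operatorname{den}(u)\sum_l z(l)-(Gz)(i),\qquad G=eE_h+\sum_{a=1}^h2^{h-a}E_a .
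\]

Here \(E_h\) is the identity and \(E_aE_b=E_{\min(a,b)}\). So \(G\) maps constants to constants, and it multiplies the range of \(E_b-E_{b-1}\) by \(2^{h-b+1}-1+e\). Take

\[
z=4F-\sum_{b=1}^h\frac{(E_b-E_{b-1})f}{2^{h-b+1}-1+e}. \tag{2}
\]

Then \(-Gz\) differs from \(f\) by a constant. The numerators are at most \(2F\) in absolute value, and the reciprocals of the denominators sum to less than 2. Thus \(0\le z\le8F\). ∎

In other words, we can charge any convex function of the distance between two points, and any function at all of the position of one point. We use this to operate on matrices.

Fix powers of two \(B,K\ge2\). Our matrices are real, have at most \(K\) rows and \(K\) columns, and are indexed from 0. The largest absolute value of an entry of \(V\) is written \(\|V\|\). A *formula* builds a matrix from zero matrices by products and splices, using each intermediate result once. A *product* is

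\[
V'(i,j)=\min_k\bigl(V_1(i,k)+f(k)+V_2(k,j)\bigr).
\]

A *row splice* is

\[
V'(i,j)=V\bigl(\sigma(i),\tau_{b(i)}(j)\bigr)+f(i)+g_{b(i)}(j).
\]

Here \(b(i)\in[B]\) is nondecreasing in \(i\), and so divides the rows into consecutive groups. The map \(\sigma\) is nondecreasing on each group, and each \(\tau_b\) is nondecreasing. The splice must come with numbers \(\theta_0\le\dots\le\theta_B\) such that

\[
\theta_{b(i)}\le V'(i,j)-V'(i,j+1)\le\theta_{b(i)+1} \tag{3}
\]

wherever the difference is defined. If there is only one group, such numbers always exist. A *column splice* is the transposed operation. The size and depth of a formula are those of its tree, with the zero matrices counted as nodes.

Put \(C=512B\), and let \(\lambda\le1\) be a power of \(1/2\). A chain *realizes \(V\) at scale \(\lambda\)* if it has two properties. First, its length is between \(\lambda/4\) and \(3\lambda/4\) for every choice of permitted lengths. Second, for all entries \((i,j)\) its least cost

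\[
\text{from}\quad \frac\lambda4+\frac{i\lambda}{CK}\quad\text{to}\quad\frac{3\lambda}4+\frac{j\lambda}{CK}
\]

is \(V(i,j)\) plus a constant. These placements lie strictly inside \([0,\lambda]\). Translating them by a multiple of \(\lambda\) therefore changes neither alignment nor cost.

**Lemma 3.** *The matrix of a formula of size \(s\) and depth \(d\) is realized at any scale \(\lambda\) by a chain of \(O(sB^2K)\) tiles, all of length at least \(\lambda/(2C^{d+1}K)\).*

**Proof.** We use induction on the formula. Measure lengths in the unit \(u=\lambda/(C^2K)\), and put \(m=CK\) and \(R=Bm\). Then \(\lambda\) is \(Cm=512R\) units. Realize the operands, if any, at scale \(\lambda/C\), which is \(m\) units.

The new chain consists of rods numbered \(0,1,\dots\), with a *link* between each two consecutive rods. There are at most five links. A rod has \(16R\) tiles. A link is either a spring, of nominal length \(3R\), or the chain of an operand, of nominal length \(m/2\).

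Lay these parts out from \(\lambda/4\) with their nominal lengths. Insert rigid unit tiles so that each rod starts at \(8R\) modulo \(16R\), and each operand starts at \(m/4\) modulo \(m\). This takes at most \(6\cdot32R+5\cdot3R<256R\) units. Append rigid unit tiles until the layout ends at \(3\lambda/4\). We have added \(O(R)=O(B^2K)\) tiles, none shorter than \(u/2\). Each link is always within \(R\) of its nominal length, so the total length stays between \(\lambda/4\) and \(3\lambda/4\).

In a placement for the entry \((i,j)\), let \(d_a\) be the displacement of rod \(a\) from its nominal position. It is an integer. The first displacement is \(Ci\) and the last is \(Cj\), and all lie strictly between \(-8R\) and \(8R\). By Lemma 2, up to constants, a rod can charge any function of its displacement, and a spring can charge any convex function of the difference of the two adjacent displacements.

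We can also impose two kinds of requirement. The first confines a displacement to a given set, by charging 1 outside that set. The second requires \(d'=\psi(d)\), where \(d,d'\) are the displacements next to a spring, in either order, and \(\psi\) is nondecreasing. To impose it, extend \(\psi\) to a nondecreasing map of \(\{-8R,\dots,8R-1\}\) into itself, and choose \(\eta\) with

\[
\eta(k+1)-\eta(k)=\tfrac12+\max\{x:\psi(x)\le k\},
\]

where an empty maximum is \(-8R-1\). The increment of \(\eta(k)-dk\) is at most \(-\frac12\) for \(k<\psi(d)\), and at least \(\frac12\) for \(k\ge\psi(d)\). Hence

\[
\eta(d')-dd'-\eta(\psi(d))+d\,\psi(d)
\]

is zero if \(d'=\psi(d)\), and at least \(\frac12\) otherwise. Since \(-2dd'=(d-d')^2-d^2-d'^2\), the spring and its two rods can charge this penalty.

Multiply all the penalties by a number greater than four times a bound on the absolute value of the remaining cost of any placement. Then a cheapest placement meets all the requirements, provided some placement does. All displacements required below lie in \([R]\), so the springs can reach them.

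Finally, suppose the displacements next to an operand \(V\) are \(bm+i'\) and \(b'm+j'\), where \(b,b'\in[B]\) and \((i',j')\) is an entry of \(V\). If \(b=b'\), the least cost of this link is \(V(i',j')\) plus its constant. If \(b\ne b'\), the link cannot be placed, because the displacements differ by more than \(m/4\).

**Case 1.** The formula is a zero matrix. Use one spring with \(\varphi=0\).

**Case 2.** The last operation is a product. The links are a spring, \(V_1\), \(V_2\) and a spring. Require \(d_1=i\) and \(d_3=j\), and confine \(d_2\) to the range of \(k\). Rod 2 charges \(f(d_2)\). The least cost is \(V'(i,j)\) plus a constant.

**Case 3.** The last operation is a row splice. The links are a spring, \(V\) and three more springs. Require

\[
d_1=b(i)m+\sigma(i),\qquad d_2=b'm+\tau_{b'}(k),\qquad d_3=b'K+k,\qquad d_4=j,
\]

where \(b'\in[B]\) and the column \(k\) of \(V'\) are free. These requirements have the allowed form, since \(d_1\), \(d_2\) and \(d_4\) are nondecreasing functions of \(d_0\), \(d_3\) and \(d_5\), respectively. The operand forces \(b'=b(i)\).

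Let \(\varphi\) be convex with \(\varphi(e+1)-\varphi(e)=\theta_{a+1}\) for \(aK\le e<(a+1)K\) and \(-1\le a<B\). The fourth link charges \(\varphi(d_3-d_4)\). Rod 3 charges \(g_{b'}(k)\), and rod 0 charges \(f(i)-\varphi(b(i)K)\). Up to a constant, the least cost is

\[
\min_k\bigl(V'(i,k)+\varphi(b(i)K+k-j)-\varphi(b(i)K)\bigr).
\]

When \(k\) grows by one, the middle term grows by \(\theta_{b(i)}\) if \(k<j\), and by \(\theta_{b(i)+1}\) if \(k\ge j\). By (3) the minimum is attained at \(k=j\), where it equals \(V'(i,j)\).

A column splice is treated in the same way, with the links in the opposite order. ∎

The point of Case 3 is that a splice consults \(V\) in \(B\) different ways but contains only one copy of its chain.

Wessner's lemma [16] says that \(c(i,j,v)-c(i,j-1,v)\) does not increase with \(i\), so an arbitrary matrix cannot appear as a table of costs. Any matrix acquires this property, however, when a large multiple of \(ij\) is subtracted from it. We say that a formula *carries \(X\) with slope \(\Lambda\)* if its matrix is \(X(i,j)-\Lambda ij\).

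**Lemma 4.** *Given formulas carrying the matrices on the right-hand sides below, \(O(\lceil\log_BK\rceil)\) further operations give a formula carrying \(X'\), with any sufficiently large slope.*

*(a) \(X'(i,j)=X(\sigma(i),\tau(j))+f(i)+g(j)\), for arbitrary maps \(\sigma,\tau\).*

*(b) \(X'(i,j)=X(i,\tau(\mu(i),j))\), for arbitrary maps \(\tau,\mu\) with \(\mu(i)\in[B]\), provided \(X'\) has at most \(K/B\) rows and columns. The same holds with rows and columns exchanged.*

*(c) \(X'(i,j)=\min_{b\in[B]}\bigl(X_1(i,B(i+j)+b)+X_2(B(i+j)+b,j)\bigr)\), where \(X_1\) is \(N\times2BN\) and \(X_2\) is \(2BN\times N\).*

**Proof.** (a) We first show that, for any map \(\sigma\), any vector \(\gamma\) and any \(M\ge4(\|V\|+K\|\gamma\|)\), the matrix

\[
V(\sigma(i),j)+i\,(\gamma(j)-Mj) \tag{4}
\]

is obtained from \(V\) by \(\lceil\log_BK\rceil+1\) row splices. The method is radix sorting. Let \(V_e\) have the rows

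\[
V(\sigma(i),j)+(i\bmod B^e)(\gamma(j)-Mj),
\]

listed in lexicographic order of \((i\bmod B^e,\sigma(i),i)\). Then \(V_0\) is a splice of \(V\) with one group, and \(V_e\) is (4) once \(B^e\ge K\).

Group the rows of \(V_{e+1}\) by the digit \(b=\lfloor i/B^e\rfloor\bmod B\). Within a group they have the same order as in \(V_e\), and they exceed the corresponding rows of \(V_e\) by \(g_b(j)=bB^e(\gamma(j)-Mj)\). The difference in (3) is within \(M/2\) of \(M(i\bmod B^{e+1})\), so we may take \(\theta_b=M(bB^e-\frac12)\). Thus \(V_{e+1}\) is a row splice of \(V_e\).

Now let \(V(i,j)=X(i,j)-\Lambda ij\). With \(\gamma=0\), (4) gives

\[
X(\sigma(i),j)-\Lambda\sigma(i)j-Mij.
\]

Apply the column version of (4) to this matrix, with the identity map, the vector \(\gamma(i)=\Lambda\sigma(i)\) and any sufficiently large \(M'\). The result is \(X(\sigma(i),j)-(M+M')ij\). Treat \(\tau\) symmetrically, and add \(f\) and \(g\) by a splice with one group. Taking identity maps shows that a slope can always be raised to any sufficiently large value.

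(b) Let \(X'\) be \(a\times a'\). By (a) we can carry, with slope \(\Lambda\ge4\|X\|\), the matrix whose entry in row \(x=ba+i\) and column \(b'a'+j\) is \(X(i,\tau(b',j))\), for \(b,b'\in[B]\). Splice it by keeping every row, putting row \(x\) in group \(b\), and taking \(\tau_b(j)=ba'+j\) and \(f(x)=\Lambda xba'\). The result is

\[
X(i,\tau(b,j))-\Lambda xj,
\]

which satisfies (3) with \(\theta_b=\Lambda(ba-\frac12)\). Now use (a) to select the rows \(\mu(i)a+i\).

(c) Carry \(X_1\) and \(X_2\) with a common slope \(\Lambda>4(\|X_1\|+\|X_2\|)\). Put \(b_0=(B-1)/2\), and take the product with

\[
f(Bs+b)=\Lambda\bigl(Bs^2/2+(b-b_0)s\bigr),\qquad b\in[B].
\]

For \(k=Bs+b\), \(t=i+j\) and \(e=s-t\), we have

\[
f(k)-\Lambda kt=\Lambda\bigl(Be^2/2+(b-b_0)e\bigr)-\Lambda\bigl(Bt^2/2+b_0t\bigr).
\]

The first term is zero if \(e=0\), and at least \(\Lambda/2\) otherwise. Hence the minimum has \(s=i+j\), and the product is \(X'(i,j)-\Lambda(Bt^2/2+b_0t)\). This differs from \(X'(i,j)-\Lambda Bij\) by a function of \(i\) plus a function of \(j\), which one splice removes. ∎

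Let \(N\ge B\ge2\) be powers of two. A *table expression* denotes an \(N\times N\) matrix. It is either zero or has the form

\[
X(i,j)=\min_{b\in[B]}\Bigl(f_b(i)+g_b(j)+X_1\bigl(\sigma_b(i),\tau_b(j)\bigr)+X_2\bigl(\sigma'_b(i),\tau'_b(j)\bigr)\Bigr), \tag{5}
\]

where \(X_1\) and \(X_2\) are table expressions, written out separately. The maps \(\sigma_b,\tau_b,\sigma'_b,\tau'_b\) of \([N]\) into itself are arbitrary, and so are the real *charges* \(f_b(i),g_b(j)\). The size of the expression is the number of uses of (5), its depth is their depth of nesting, and its value is \(X(0,0)\).

**Theorem 2.** *Consider a table expression of size \(s\ge1\) and depth \(d\), with charges in \([-A,A]\), where \(A\ge1\). Put \(\ell=\lceil\log_BN\rceil\). For every \(n\ge c_0s\ell^2B^4N\), where \(c_0\) is an absolute constant, there are \(2n+1\) nonnegative weights, a number \(\kappa\), and \(H=O(d\ell^2\log B+\log n)\) such that*

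\[
c(0,n,L)=\kappa+X(0,0)\qquad\text{for all }L\ge H.
\]

*With everything else fixed, the weights and \(\kappa\) are affine functions of the charges.*

*If \(A\) and the charges are integers, then the weights and \(\kappa\), multiplied by a common denominator, are integers of \(O(\log A+d\ell^2\log n+\log^2n)\) bits. They are computable in logarithmic space when \(n\) is given in unary.*

**Proof.** Take \(K=B^2N\), and suppose the matrices \(X_1\) and \(X_2\) of (5) are carried. By Lemma 4(a) we carry the matrix with entry

\[
f_{b'}(i)+X_1(\sigma_{b'}(i),\tau_b(j))
\]

in row \((b',i)\) and column \((j,b)\). The column version of Lemma 4(b) sets \(b'=b\), leaving rows indexed by \(i\).

For each of the \(\ell\) base-\(B\) digits \(i_e\) of \(i\), use Lemma 4(b) to substitute \((j-i_eB^e)\bmod N\) for \(j\). After one more use of Lemma 4(a) we carry

\[
Y_1(i,By+b)=f_b(i)+X_1\bigl(\sigma_b(i),\tau_b((y-i)\bmod N)\bigr),\qquad y\in[2N].
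\]

Symmetrically we carry

\[
Y_2(By+b,j)=g_b(j)+X_2\bigl(\sigma'_b((y-j)\bmod N),\tau'_b(j)\bigr).
\]

Lemma 4(c), applied to \(Y_1\) and \(Y_2\), gives (5). The whole expression is therefore carried by a formula of size \(O(s\ell^2)\) and depth \(O(d\ell^2)\). The entry \((0,0)\) of its matrix is \(X(0,0)\).

Realize this formula at scale 1 by Lemma 3. Append a rigid tile of length \(1/4\). In front put the rigid tiles of a balanced dyadic partition of \([0,1/4]\), as many as make the total \(n+1\). Their lengths are at least \(1/(8n)\). Lemma 1 now gives the weights and the bound on \(H\).

All slopes, thresholds and penalty multipliers, and the bounds used in Lemmas 1 and 2, can be chosen without looking at the charges, since every subexpression has entries of absolute value at most \(2sA\). The charges then enter only as summands in the functions charged by rods. Lemma 2(b) gives the affine dependence.

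At each node of the formula, the large numbers need only exceed the earlier ones by a factor \(n^{O(1)}\). They can thus be written explicitly in terms of \(A\) and powers of a number \(n^{O(1)}\), with exponents \(O(d\ell^2)\). Lemma 1 adds \(O(H)\) bits. In the rods of Lemma 3 we have \(e\le4\), because \(\lambda=32Pu\). So (2) has \(O(\log n)\) different denominators in all, and their product has \(O(\log^2n)\) bits. The other denominators are powers of two of size \(O(n)\).

The construction never evaluates a matrix. Its index maps are given by arithmetic and by ranks in explicit lexicographic orders, and \(\kappa\) is the sum of the explicit constants of Lemmas 1 and 2. Each output number is therefore obtained by a bounded nesting of iterated sums, iterated products and divisions. These can be computed in logarithmic space [5]. ∎

We turn to the lower bound. Fix integers \(t>r\ge2\), let \(D\) be a large power of two, and put \(N=D^r\) and \(B=D^2\). From here to the end of the proof of Theorem 3, constants in \(O(\cdot)\) may depend on \(r\) and \(t\). Regard \(b\in[B]\) as a pair \((b',b'')\) of base-\(D\) digits, and let

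\[
\sigma_b(i)=(Di+b')\bmod N,\qquad \tau_b(j)=(Dj+b'')\bmod N.
\]

Nest (5) \(t\) times with these maps and with \(X_2=0\). Let all the charges be independent variables, forming a vector \(x\).

A *word* \(\pi=\pi_0\dots\pi_{t-1}\in[B]^t\) leads from \((0,0)\) through a sequence of *states* \((i,j)\). Its state at position \(y\) is the one reached just before \(\pi_y\) is read. For \(y\ge r\) this state records exactly the preceding \(r\) symbols. At position \(y\) the word pays two variables belonging to that position, \(f_{\pi_y}(i)\) and \(g_{\pi_y}(j)\). Let \(\chi(\pi)\) be the 0–1 vector of the \(2t\) variables it pays. The value of the expression is

\[
\min_\pi\ \langle\chi(\pi),x\rangle. \tag{6}
\]

For an interval \(J\) of positions, a subscript \(J\) restricts a vector to the variables of those positions.

Suppose a (min,+) program computes (6) for all real \(x\), and its affine functions have no constant terms. Give each instruction \(I\) a set of vectors \(\Pi_I\). For the function \(\langle a,x\rangle\) this set is \(\{a\}\). For a minimum it is the union of the operands' sets, and for a sum it is the set of their pairwise sums. Then \(I\) computes \(\min_{a\in\Pi_I}\langle a,x\rangle\). The set of the last instruction lies in the convex hull \(Q\) of the vectors \(\chi(\pi)\). Otherwise a separating hyperplane would give an \(x\) on which the output is too small.

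For each word \(\pi\), run the program on \(x=-\chi(\pi)\), and at each minimum choose an operand that attains it. These choices single out a vector \(\rho_I(\pi)\in\Pi_I\) attaining the value of \(I\). At the last instruction this vector is \(\chi(\pi)\), the only minimizer in \(Q\).

We say that \(\pi\) *uses* the last instruction, both operands of each sum it uses, and the chosen operand of each minimum it uses. Substituting along one path from \(I\) to the last instruction shows that

\[
\chi(\pi)+a-\rho_I(\pi)\in Q\qquad\text{if }\pi\text{ uses }I\text{ and }a\in\Pi_I. \tag{7}
\]

Two words are *apart on \(J\)* if their states differ at every position of \(J\).

**Lemma 5.** *If \(\pi\) and \(\pi'\) both use \(I\) and are apart on an interval \(J\), then \((\rho_I(\pi')-\rho_I(\pi))_J\) is a multiple of \((\chi(\pi')-\chi(\pi))_J\).*

**Proof.** Let \(\Delta=\rho_I(\pi')-\rho_I(\pi)\). By (7), both \(\chi(\pi)+\Delta\) and \(\chi(\pi')-\Delta\) lie in \(Q\). They are nonnegative and sum to \(\chi(\pi)+\chi(\pi')\). Hence \(\chi(\pi)+\Delta\) is a convex combination of vectors \(\chi(\omega)\), where each word \(\omega\) pays only variables paid by \(\pi\) or \(\pi'\).

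We claim that such an \(\omega\) is always in the state of \(\pi\) or in that of \(\pi'\). This holds at position 0. Suppose that at position \(y\) it is in the state of \(\pi\), say.

**Case 1.** The word \(\pi'\) is in the same state. Since \(\omega_y\) is \(\pi_y\) or \(\pi'_y\), the claim holds at the next position.

**Case 2.** The word \(\pi'\) is in another state. In a component where the two states differ, \(\omega\) cannot pay the variable of \(\pi'\), so it pays that of \(\pi\). Thus \(\omega_y=\pi_y\), and \(\omega\) moves to the next state of \(\pi\).

This proves the claim. Only Case 2 occurs on \(J\), so \(\chi(\omega)_J\) equals \(\chi(\pi)_J\) or \(\chi(\pi')_J\). The lemma follows. ∎

The next proof combines two known devices. One is the peeling of a family into spread parts, as in [11]. The other is the triangle argument by which polytopes are shown to be indecomposable [13].

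**Lemma 6.** *The words that use an instruction \(I\) can be divided into \(O(\log D)\) classes with the following property. Each class has a set of fixed positions, at each of which all its words have the same state. For every interval \(J\) containing no fixed position, there is a number \(\alpha\) such that*

\[
\bigl(\rho_I(\pi)-\alpha\chi(\pi)\bigr)_J\quad\text{is constant on the class.} \tag{8}
\]

**Proof.** To form a class, start with all the words not yet assigned. While some state at some unfixed position is shared by more than a fraction \(1/(5t)\) of the current words, keep only those words and fix the position. This stops after at most \(t\) rounds. So each class takes at least a fraction \((5t)^{-t}\) of the unassigned words. There are \(D^{2t}\) words in all, and hence \(O(\log D)\) classes.

Consider a class and a nonempty \(J\) containing none of its fixed positions. Each word is apart on \(J\) from at least four fifths of the class. Hence for any four words there is a word in the class that is apart from all of them. For a pair that is apart, Lemma 5 gives a unique multiplier \(\alpha(\pi,\pi')\). If three words are pairwise apart, their three multipliers agree, because three distinct 0–1 vectors are not collinear.

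Let \(\pi_1,\pi_2\) be apart, and let \(\pi_3,\pi_4\) be apart. Choose \(\omega\) apart from all four, and \(\omega'\) apart from \(\pi_1,\pi_3,\omega\). Then

\[
\alpha(\pi_1,\pi_2)=\alpha(\pi_1,\omega)=\alpha(\omega,\omega')=\alpha(\pi_3,\omega)=\alpha(\pi_3,\pi_4).
\]

Thus there is a single multiplier \(\alpha\), and the vector in (8) is the same for any two words that are apart. Any two words of the class are both apart from some third word, so the vector is constant. ∎

It remains to follow one word through the computation. We subdivide time recursively, a method used for other space lower bounds by Tompa [14] and by Edmonds, Poon and Achlioptas [4].

**Theorem 3.** *For all \(\varepsilon>0\) and \(a\ge1\) there is a constant \(\Gamma\) with the following property. For all sufficiently large \(n\) and all \(L\ge\Gamma\log n\), every (min,+) program that computes \(c(0,n,L)\) with at most \(n^{2-\varepsilon}\) registers has more than \(n^a\) instructions.*

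**Proof.** We may assume \(\varepsilon<1\). Choose integers \(r,k,t\) with

\[
(r+9)(2-\varepsilon)<2r-4,\qquad k>a(r+9),\qquad t=r+(k+1)(kr)^k.
\]

Let \(D\) be the largest power of two with \(D^{r+9}\le n\). Since \(B^4N=D^{r+8}\), Theorem 2 applies to the expression for (6), with \(A=1\), when \(n\) is large. It gives \(H\le\Gamma\log n\), where \(\Gamma\) depends only on \(r\) and \(t\).

Suppose a program for some \(L\ge\Gamma\log n\) has at most \(n^{2-\varepsilon}\) registers and at most \(n^a\) instructions. Substitute the weights of Theorem 2 and subtract \(\kappa\). For large \(n\) we obtain a program with at most \(D^{2r-4}\) registers which computes (6) whenever all entries of \(x\) lie in \([-1,1]\). After adding dummy instructions at the start, it has exactly \(D^k\) instructions.

In each minimum whose operands differ at \(x=0\), replace the larger operand by the smaller. This changes nothing near 0. Then delete all constant terms, which subtracts from each result its value at 0. The new program computes (6) near 0, and by positive homogeneity it does so everywhere. Lemmas 5 and 6 therefore apply.

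A *pin* of an instruction consists of a fixed position \(y\ge r\) of one of its classes, together with the state of that class at \(y\). An instruction has \(O(\log D)\) pins. A word *meets* a pin if it has that state at that position.

An instruction is *stored at time \(z\)* if its result is in a register after \(z\) instructions have been executed. A *window* is a time interval \([hD^e,(h+1)D^e]\) within \([0,D^k]\), where \(h\) and \(e\) are nonnegative integers. For \(e\ge1\) it consists of \(D\) smaller windows, whose endpoints are its *checkpoints*. The pins of this window are those of all instructions stored at its checkpoints. For large \(D\) their number is at most

\[
(D+1)\,D^{2r-4}\,O(\log D)\le D^{2r-2}.
\]

Call two words *alike at \(I\)* if they both use \(I\), choose the same operand when \(I\) is a minimum, and lie in the same class of \(I\) and of each operand used through \(I\). We claim that some word \(\pi\) has both of the following properties.

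(i) For every window of length greater than 1, \(\pi\) meets its pins at fewer than \(kr\) positions.

(ii) At every instruction that \(\pi\) uses, more than a fraction \(D^{-k-1}\) of all words are alike with \(\pi\).

Choose \(\pi\) uniformly at random. Its state at a position \(y\ge r\) is uniform among \(D^{2r}\) values, so it meets a pin of a given window there with probability at most \(D^{-2}\). States at positions at least \(r\) apart are independent, and any \(kr\) positions include \(k\) that are so spaced. There are fewer than \(D^k\) windows to consider. Hence (i) fails with probability at most \(D^kt^kD^{-2k}\).

At each instruction, being alike has \(O(\log^3D)\) equivalence classes. Hence (ii) fails with probability at most \(D^k\,O(\log^3D)\,D^{-k-1}\). Both bounds tend to zero, which proves the claim. Fix such a word \(\pi\).

From now on we consider only instructions that \(\pi\) uses. Such an instruction is *idle on \(J\)* if (8) holds on the class of \(\pi\) with \(\alpha=0\). It is *busy on \(J\)* if (8) holds there with some \(\alpha\ne0\). Both properties pass to subintervals.

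For \(e=k,k-1,\dots,0\) we find a window of length \(D^e\) and an interval \(J\subseteq\{r,\dots,t-1\}\) such that

* \(|J|+1\ge(k+1)(kr)^e\);
* every instruction stored at the start of the window is idle on \(J\);
* some instruction stored at its end is busy on \(J\).

For \(e=k\) take \(J=\{r,\dots,t-1\}\). Nothing is stored at time 0, and the last instruction is busy with \(\alpha=1\).

To pass from \(e\) to \(e-1\), delete from \(J\) the positions at which \(\pi\) meets a pin of the window. By (i) there remains an interval \(J'\) with \(|J'|+1\ge(|J|+1)/(kr)\). By Lemma 6 every instruction stored at a checkpoint is idle or busy on \(J'\). Among the checkpoints other than the end of the window, take the last one at which all stored instructions are idle on \(J'\). One exists, since the start qualifies. At the next checkpoint some stored instruction is busy on \(J'\). These two checkpoints bound the new window.

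For \(e=0\) the window contains a single instruction, and \(|J|\ge k\). Let \(I\) be a busy instruction stored at its end. The words whose symbols agree with those of \(\pi\) throughout \(J\) form a fraction \(D^{-2|J|}\le D^{-k-1}\) of all words. By (ii), therefore, some \(\pi'\) is alike with \(\pi\) at \(I\) and has \(\chi(\pi')_J\ne\chi(\pi)_J\). Since \(I\) is busy,

\[
\rho_I(\pi')_J\ne\rho_I(\pi)_J. \tag{9}
\]

So \(I\) is not idle, and it was not stored at the start of the window. It must be the instruction executed in the window.

By (9), \(I\) does not load a linear function, so it is a sum or a minimum. The two words use the same operands through \(I\) and lie in the same classes of these operands. The operands were stored at the start of the window, so they are idle on \(J\). It follows that \(\rho_I(\pi')_J=\rho_I(\pi)_J\), contrary to (9). ∎

Theorems 1 and 3 give the threshold stated at the beginning. They also show that the degree of the polynomial in Theorem 1 must grow with \(L/\log n\), for any family of (min,+) programs with at most \(n^{2-\varepsilon}\) registers.

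Theorem 2 also bears on algorithms of every kind. Recall that LOGCFL is the class of languages reducible in logarithmic space to a context-free language, and that it contains nondeterministic logarithmic space. Below, space means bits of work space, with a read-only input.

**Theorem 4.** *(a) Deciding whether \(c(0,n,L)\) is at most a given number is LOGCFL-hard under logarithmic-space reductions. This holds for integer weights of \(O(\log^2n)\) bits, both with \(L=O(\log^2n)\) and with unrestricted height.*

*(b) Suppose that, for some \(\varepsilon>0\), the unrestricted optimal cost for \(\beta\)-bit integer weights can be computed in polynomial time and space \(n^{2-\varepsilon}\beta^{O(1)}\). Then, for some \(\delta>0\), one can decide in polynomial time and space \(O(N^{2-\delta})\) whether two \(N\)-state deterministic automata over \(\{0,1\}\) accept a common word.*

**Proof.** (a) By Venkateswaran [15], a language in LOGCFL has logspace-uniform circuits of polynomial size and logarithmic depth, with binary AND gates, unbounded OR gates, and literals as inputs. Fix the input. Number the gates by \([N]\), padding to a power of two and giving the output the number 0. Take \(B=N\).

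Let \(X^{(0)}(i,j)\) be 0 if \(i\) is a true literal, and 1 otherwise. Put

\[
X^{(e+1)}(i,j)=\min_b\bigl(X^{(e)}(\sigma_b(i),j)+X^{(e)}(\sigma'_b(i),j)\bigr).
\]

For an AND gate, \(\sigma_b(i)\) and \(\sigma'_b(i)\) are its two inputs. For an OR gate they are equal, and run through its inputs as \(b\) varies. For a literal both are \(i\). By induction, a gate \(i\) of depth at most \(e\) is true exactly when \(X^{(e)}(i,j)=0\), and otherwise the entry is positive. The expression for the output has depth \(O(\log N)\) and size \(N^{O(1)}\). Apply Theorem 2 with \(\ell=1\), and ask whether the cost is at most \(\kappa\).

(b) We may assume that \(N\ge4\) is a power of two. Consider the product graph of the automata, which has \(N^2\) vertices, and let \(h=\lceil N^{2\delta}\rceil\).

For \(h'\le h\), a table expression of size \(O(h)\) with \(B=4\) tests whether one vertex is within \(h'\) steps of another. Its first step moves from \((0,0)\) to the source. Each of the next \(h'\) steps reads a letter or stays in place. The last step charges 1 for each component that differs from the target. Theorem 2 turns this into an instance with \(n=O(hN\log^2N)\) and \(\beta=O(h\log^3N)\), whose bits we recompute on demand. For small enough \(\delta\), the assumed algorithm performs the test in polynomial time and space \(O(N^{2-\delta})\).

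We finish with the method of Barnes, Buss, Ruzzo and Schieber [1]. For some \(j\in\{1,\dots,h\}\), at most \(N^2/h\) vertices have distance congruent to \(j\) modulo \(h\) from the initial vertex. Try each \(j\), storing the initial vertex and the layers at distances \(j,j+h,\dots\), and abandon \(j\) if the layers exceed that total size.

The first layer is found directly by the test. Each later layer consists of the vertices that are within \(h\) steps of some stored vertex and within \(h-1\) steps of none. Once a layer is empty, a vertex is reachable exactly when it is within \(h\) steps of a stored one, and we test the accepting pairs. The stored vertices take \(O(N^2h^{-1}\log N)=O(N^{2-\delta})\) bits. ∎

The conclusion of (b) would have a general consequence, by a reduction of the kind used in [9]. Take a nondeterministic machine with input length \(S\) and a binary work tape of \(S\) cells. Two automata with \(2^{S/2}S^{O(1)}\) states can each keep the control state, the head positions and half the tape, and together check a list of the machine's moves and scanned bits. Every such machine could then be simulated deterministically in time \(2^{O(S)}\) and space \(2^{(1-\delta/2)S}S^{O(1)}\). The method of [1] saves only a factor \(2^{\Theta(\sqrt S)}\) in that time. An unconditional form of Theorem 3 for algorithms that branch on comparisons remains open.
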